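\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bN}{\mathbb N}
\newcommand{\bP}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fs}{\mathfrak s}
\newcommand{\sm}{\mathsf m}
\newcommand{\N}{\mathsf N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}

\title{Short proofs of fast regret bounds for approximate Bayesian online learning}
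\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ohn (2026) bounded the extra regret of an approximate posterior by
$\sum_t(\varepsilon_t\alpha_t+\alpha_t^2)$, up to a constant. Here $\varepsilon_t$ is the contraction radius of the exact posterior and $\alpha_t$ is the Wasserstein error of the approximation. The work in that result is a one-round stability inequality, originally proved by second-order calculus along Wasserstein geodesics. We prove it in three steps: Jensen's inequality, the mean value theorem and a covariance bound. The proof is pathwise and uses slightly weaker hypotheses. We also give elementary proofs of the three fast regret rates in that paper, for Langevin sampling, truncated posteriors and sparse variational Gaussian processes (GPs). None of them needs a posterior contraction theorem. For GPs, the proof covers every positive smoothness and allows unbounded eigenfunctions.
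\end{abstract}

\section{Introduction}\label{sec:intro}

The logarithmic losses of a Bayesian forecaster add up to the negative logarithm of a marginal likelihood. This identity is the usual source of fast regret rates for Bayes mixtures and exponential weights \citep{vovk1990,kakade2004}. It is generally lost when the posterior $\Pi_t$ is replaced by a computable approximation $Q_t$.

\citet{ohn2026} showed that the replacement costs at most a constant times $\sum_t(\varepsilon_t\alpha_t+\alpha_t^2)$ in expected regret. The result has two parts. Theorem~2.4 there derives a stability inequality for the predictive risk from conditions on the loss. Theorem~2.3 sums that inequality over the rounds. The summation is just the tower property and the Cauchy--Schwarz inequality. We include it in full generality, but claim no simplification of that step. What we simplify is the proof of the inequality being summed.

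The original proof joins two mixing laws by a Wasserstein geodesic and differentiates the log normalizer twice under a family of tilted measures. It then exchanges differentiation with conditional expectation and estimates a first-variation vector field. All of this can be avoided. For any coupling of the two laws, Jensen's inequality bounds the change in predictive loss by the mean change in loss plus a covariance. Smoothness controls the mean. The covariance is at most a product of two standard deviations, one of order $\varepsilon_t$ and the other of order $\alpha_t$. The complete argument is in Appendix~\ref{app:stability}.

The three applications in \citet{ohn2026} also have direct proofs. For Langevin sampling we use the same Jensen bound with a maximal coupling. The truncated posterior and the sparse GP are built from exact Gibbs posteriors for an averaged loss, so their predictive losses are bounded by a telescoping sum. One calculation then gives both nonparametric rates.

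\subsection{Related work}

\paragraph{Predictive stability.}
The framework, the algorithms and the rates are those of \citet{ohn2026}, whose proof of the stability inequality is the only earlier one we know. That proof already uses an optimal coupling, bounds on the normalized weight $w$ of Appendix~\ref{app:stability}, and centering of the gradient at the target. We keep these ingredients. Our Jensen step is the classical Gibbs--Bogoliubov inequality \citep[see][]{feynman1972}, applied on the coupling space.

\paragraph{Regret of exact and sampled mixtures.}
Telescoping followed by comparison with a localized distribution is a standard method \citep{barron1998,kakade2004}. It is applied to exact GPs by \citet{kakade2005}, \citet{seeger2008} and \citet{jun2026}. For logistic regression, \citet{foster2018} and \citet{digennaro2026} preserve logarithmic regret by sampling accurately in total variation. Section~\ref{sec:langevin} uses the same idea.

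\paragraph{Sparse variational Gaussian processes.}
The optimal law of the inducing variables is the prior tilted by an averaged log-likelihood. This is due to \citet{titsias2009}; see also \citet[Appendix~C]{nieman2023}. Sequential forms of the variational bound appear in \citet{bui2017} and \citet{schurch2020}. The latter paper, which decomposes the batch bound recursively, is the closest precursor of Proposition~\ref{prop:partial}. We use this structure to bound predictive regret.

\subsection{Contributions and organization}

Section~\ref{sec:main} states the main theorem and a pathwise form of the stability inequality. Sections~\ref{sec:langevin}--\ref{sec:gp} recover Theorems~3.11, 4.7 and~5.6 of \citet{ohn2026}, each under the same or weaker hypotheses. Section~\ref{sec:conclusion} says what is not covered. The proofs are in the appendices, and they invoke no result of that paper.

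\subsection{Notation}

We write $\KL$ for Kullback--Leibler divergence, $W_2$ for quadratic Wasserstein distance, and $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. Constants hidden by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the fixed model parameters. They do not depend on the round, the horizon, the coordinate index or the truncation level.

\section{Main results}\label{sec:main}

\subsection{Statistical setup}

Let $(\cG_t)$ be a filtration and $\Theta$ a Polish metric space. Fix a prior $\Pi_0$, a target $\theta^\star\in\Theta$ and $\eta>0$. Round $t$ has a $\cG_{t-1}$-measurable loss map and a $\cG_t$-measurable observation $(X_t,Y_t)$. We write $\ell_t(\theta)$ for the realized loss. The Gibbs posterior and the predictive loss of a law $Q$ are
\[
\Pi_t(\dd\theta)\propto \e^{-\eta\sum_{s\le t}\ell_s(\theta)}\,\Pi_0(\dd\theta),
\qquad
\sm_t(Q)=-\frac1\eta\log\int \e^{-\eta\ell_t}\,\dd Q .
\]
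For an adapted sequence of laws $Q_\bullet=(Q_t)_{t\ge0}$ with $Q_0=\Pi_0$, put
\[
\fR_T(Q_\bullet)=\E\sum_{t=1}^T\{\sm_t(Q_{t-1})-\ell_t(\theta^\star)\},
\qquad
\varepsilon_t^2=\E W_2^2(\Pi_t,\delta_{\theta^\star}),
\qquad
\alpha_t^2=\E W_2^2(Q_t,\Pi_t).
\]
The conditional risk $\cM_t(Q)=\E[\sm_t(Q)\mid\cG_{t-1}]$ is computed with a regular conditional law, so it can be evaluated at a $\cG_{t-1}$-measurable $Q$. As in \citet{ohn2026}, the normalizers are taken to be positive and finite, and the regrets and risks to be well defined.

\subsection{Regret of exact and partially updated Gibbs posteriors}

The applications use an extension of the usual Gibbs regret bound. Suppose that $\theta=(u,v)$ and $\Pi_0=\mu_0\otimes\nu$. We average the loss over $v$ and update only $u$:
\begin{equation}\label{eq:partial}
\bar\ell_t(u)=\int\ell_t(u,v)\,\nu(\dd v),
\qquad
\mu_t(\dd u)\propto \e^{-\eta\sum_{s\le t}\bar\ell_s(u)}\mu_0(\dd u),
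\qquad
Q_t=\mu_t\otimes\nu .
\end{equation}
If $v$ ranges over a single point, then $Q_t=\Pi_t$.

\begin{proposition}[Regret under partial updating]\label{prop:partial}
Suppose that, almost surely, $\ell_t$ is $\Pi_0$-integrable and $\ell_t(\theta)-\ell_t(\theta^\star)\ge-\Xi_t$ for all $\theta$, where $\E|\Xi_t|<\infty$. Then for every deterministic law $\rho$ of $u$, the sequence \eqref{eq:partial} satisfies
\begin{equation}\label{eq:partial-bound}
\fR_T(Q_\bullet)\le
\sum_{t=1}^T\int\E[\ell_t(\theta)-\ell_t(\theta^\star)]\,(\rho\otimes\nu)(\dd\theta)
+\frac1\eta\KL(\rho\|\mu_0).
\end{equation}
\end{proposition}

\subsection{Main theorem}

\begin{assumption}[Second-order stability]\label{ass:stability}
There is a constant $L_\cM$ such that, for all $t$ and all laws $P,Q$ on $\Theta$, almost surely
\[
\cM_t(Q)-\cM_t(P)\le L_\cM\{W_2(P,\delta_{\theta^\star})W_2(P,Q)+W_2^2(P,Q)\}.
\]
\end{assumption}

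\begin{theorem}[Cost of posterior approximation]\label{thm:main}
If Assumption~\ref{ass:stability} holds, then
\begin{equation}\label{eq:main}
\fR_T(Q_\bullet)\le\fR_T(\Pi_\bullet)+L_\cM\sum_{t=1}^{T-1}(\varepsilon_t\alpha_t+\alpha_t^2).
\end{equation}
\end{theorem}

\subsection{Sufficient conditions for stability}

\begin{theorem}[Pathwise stability]\label{thm:stability}
Let $\Theta\subset\R^d$ be compact and convex. Suppose that, almost surely, $\ell_t$ is continuously differentiable near $\Theta$ and, for all $\theta,u\in\Theta$,
\begin{equation}\label{eq:envelopes}
\|\nabla\ell_t(\theta)-\nabla\ell_t(u)\|\le H_t\|\theta-u\|,
\qquad
\|\nabla\ell_t(\theta)\|\le G_t,
\qquad
|\ell_t(\theta)-\ell_t(u)|\le D_t,
\end{equation}
where $H_t,G_t,D_t\ge0$ are $\cG_t$-measurable. Put $K_t=H_t+\eta G_t^2\e^{\eta D_t}$. Then, almost surely, all laws $P,Q$ on $\Theta$, with means $b_P,b_Q$, satisfy
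\begin{equation}\label{eq:pathwise}
\sm_t(Q)-\sm_t(P)\le
\langle\nabla\ell_t(\theta^\star),b_Q-b_P\rangle
+K_t\{W_2(P,\delta_{\theta^\star})W_2(P,Q)+W_2^2(P,Q)\}.
\end{equation}
If in addition, for every $t$,
\begin{equation}\label{eq:moments}
\E[\nabla\ell_t(\theta^\star)\mid\cG_{t-1}]=0,
\qquad
\E[K_t\mid\cG_{t-1}]\le C_{\rm env}
\qquad\text{a.s.},
\end{equation}
then Assumption~\ref{ass:stability}, and hence \eqref{eq:main}, holds with $L_\cM=C_{\rm env}$.
\end{theorem}

This contains Theorem~2.4 of \citet{ohn2026}. That theorem places the moment bound on the larger variable $\e^{\eta D_t}(H_t+\eta G_t^2)$ and takes $\theta^\star$ to be an interior point.

\section{Langevin online Bayes}\label{sec:langevin}

\subsection{Linear Gibbs models}

Let $\Theta\subset\R^d$ be compact and convex, and let
$\ell_t(\theta)=\phi(Y_t,X_t^\top\theta)+\lambda\|\theta\|^2/2$ with $\lambda\ge0$.

\begin{assumption}[Linear model]\label{ass:linear}
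The covariates satisfy $\|X_t\|\le K_x$. For each $y$, the derivative of $\phi(y,\cdot)$ is bounded by $B_1$ and is $L_\phi$-Lipschitz. The target is interior to $\Theta$, and $\E[\nabla\ell_t(\theta^\star)\mid\cG_{t-1}]=0$. The prior has a Lebesgue density bounded away from zero near $\theta^\star$.
\end{assumption}

\subsection{Approximate sampling}

Algorithm~1 of \citet{ohn2026} runs the Moreau--Yosida Langevin chain of \citet{brosse2017} and projects its last state onto $\Theta$. By the definition of the algorithm, the schedule brings the law of the chain within total variation $O(1/t)$ of $\Pi_t$. Projection fixes $\Pi_t$ and cannot increase total variation. The law $Q_t$ of the output therefore satisfies
\begin{equation}\label{eq:tv}
Q_t(\Theta)=1,\qquad \TV(Q_t,\Pi_t)\lesssim t^{-1}.
\end{equation}

\begin{theorem}[Logarithmic regret]\label{thm:langevin}
Under Assumption~\ref{ass:linear}, every sequence satisfying \eqref{eq:tv} has $\alpha_t^2\lesssim t^{-1}$ and $\fR_T(Q_\bullet)\lesssim1+\log T$.
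\end{theorem}

Convexity of the loss and log-concavity of the prior are thus needed only to construct the sampler.

\section{Truncated posteriors for exponential family sequences}\label{sec:sequence}

\subsection{Sequence model and conjugate prior}

The pairs $(X_t,Y_t)$ are i.i.d., with $\Pr(X_t=j)=p_j$ for $j\in\bN$. Given $X_t=j$, the response has density $\exp\{y\theta_j^\star-A(\theta_j^\star)\}$ with respect to a fixed measure. Take $\Theta=[-B,B]^{\bN}$, $\eta=1$ and $\ell_t(\theta)=A(\theta_{X_t})-Y_t\theta_{X_t}$. Write $D_A(x,z)=A(x)-A(z)-A'(z)(x-z)$. The prior is $\bigotimes_j\Pi_{0,j}$, where $\Pi_{0,j}$ has density proportional to $\e^{-\kappa_jD_A(x,0)}$ on $[-B,B]$.

\begin{assumption}[Sequence model]\label{ass:sequence}
For some $\fa>1$ and $\fs,R>0$,
\[
p_j\asymp j^{-\fa},\qquad
1\le\kappa_j\asymp j^{1+2\fs},\qquad
\sum_jj^{2\fs}(\theta_j^\star)^2\le R^2 .
\]
The function $A$ is finite on $\R$, and $0<\underline I\le A''\le\overline I<\infty$ on $[-B,B]$.
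\end{assumption}

\subsection{Truncated posterior}

The exact posterior is a product $\bigotimes_j\Pi_{t,j}$. Algorithm~2 of \citet{ohn2026} uses
$Q_t^{(m)}=\bigotimes_{j\le m}\Pi_{t,j}\otimes\bigotimes_{j>m}\Pi_{0,j}$.

\begin{theorem}[Regret of the truncated posterior]\label{thm:sequence}
Under Assumption~\ref{ass:sequence}, with $\zeta=\fa+2\fs+1$,
\[
\fR_T(Q^{(m)}_\bullet)\lesssim T^{1/\zeta}+Tm^{1-\zeta}\qquad(m,T\ge1).
\]
In particular, the regret is $O(T^{1/\zeta})$ for $m\gtrsim T^{1/\zeta}$.
\end{theorem}

The original statement has a third term, which is the geometric mean of these two.

\section{Sparse variational Gaussian processes}\label{sec:gp}

\subsection{Gaussian process regression}

Let $Y_t=f^\star(X_t)+\xi_t$, where $X_t\sim\bP_X$ and $\xi_t\sim\N(0,\sigma^2)$ are all independent. Take $\eta=1$ and $\ell_t(f)=\{Y_t-f(X_t)\}^2/(2\sigma^2)$. We omit the Gaussian normalizing constant, which cancels in the regret. Let $(\psi_j)$ be an orthonormal basis of $L^2(\bP_X)$. The prior is the law of $f_\theta=\sum_j\theta_j\psi_j$ with independent $\theta_j\sim\N(0,\lambda_j)$.

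\begin{assumption}[Smoothness and prior scale]\label{ass:gp}
For some $\fs,d,R>0$, we have $\lambda_j\asymp j^{-1-2\fs/d}$, and $f^\star=\sum_j\theta^\star_j\psi_j$ with $\sum_jj^{2\fs/d}(\theta_j^\star)^2\le R^2$.
\end{assumption}

\subsection{Sparse variational posterior}

Write $\psi=(\psi_1,\dots,\psi_J)^\top$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_J)$. Algorithm~3 of \citet{ohn2026} computes the variational posterior $Q_t^{(J)}$ with inducing variables $\theta_1,\dots,\theta_J$. Under this law,
\begin{equation}\label{eq:gp-posterior}
\theta_{1:J}\sim\N\Bigl(\sigma^{-2}V_t\sum_{s\le t}Y_s\psi(X_s),\,V_t\Bigr),
\qquad
V_t^{-1}=\Lambda^{-1}+\sigma^{-2}\sum_{s\le t}\psi(X_s)\psi(X_s)^\top .
\end{equation}
The other coefficients are independent of these and keep their prior law.

\begin{theorem}[Regret of the sparse GP]\label{thm:gp}
Under Assumption~\ref{ass:gp},
\[
\fR_T(Q^{(J)}_\bullet)\lesssim T^{d/(d+2\fs)}+TJ^{-2\fs/d}\qquad(J,T\ge1).
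\]
In particular, the regret is $O(T^{d/(d+2\fs)})$ for $J\gtrsim T^{d/(d+2\fs)}$.
\end{theorem}

\citet{ohn2026} proves the last assertion when $\fs>d$ and $\sup_j\|\psi_j\|_\infty<\infty$. That proof uses matrix Chernoff bounds, learning rates for kernel ridge regression, Talagrand's transportation inequality, a Bures--Wasserstein estimate and variational KL bounds. Ours uses none of these tools and neither restriction.

\section{Conclusion}\label{sec:conclusion}

The product $\varepsilon_t\alpha_t$ in the main theorem comes from Cauchy--Schwarz on a single coupling. For approximations of the form \eqref{eq:partial}, one need not compare with the exact posterior at all. The results here concern upper bounds on regret. We have not reproved the contraction bounds of \citet{ohn2026}, its stability and tracking bounds for the two infinite-dimensional models, or its minimax lower bound. They are of separate interest, and the proofs below do not need them.

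\appendix

\section{Proofs for Section~\ref{sec:main}}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The two sequences agree in the first round. The tower property and Assumption~\ref{ass:stability} give
\begin{align*}
\fR_T(Q_\bullet)-\fR_T(\Pi_\bullet)
&=\sum_{t=1}^{T-1}\E[\cM_{t+1}(Q_t)-\cM_{t+1}(\Pi_t)]\\
&\le L_\cM\sum_{t=1}^{T-1}\E[W_2(\Pi_t,\delta_{\theta^\star})W_2(\Pi_t,Q_t)+W_2^2(\Pi_t,Q_t)].
\end{align*}
By Cauchy--Schwarz, the last expectation is at most $\varepsilon_t\alpha_t+\alpha_t^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stability}}\label{app:stability}

\begin{proof}
Fix a realization of the loss and drop the index $t$. Let $(\theta,\theta')\sim\gamma$ be a coupling of $P$ and $Q$, and put
\[
\Delta=\ell(\theta')-\ell(\theta),
\qquad
w(u)=\frac{\e^{-\eta\ell(u)}}{\int\e^{-\eta\ell}\,\dd P}\le\e^{\eta D}
\quad(u\in\Theta).
\]
Since $\E_\gamma w(\theta)=1$, Jensen's inequality for the probability measure $w(\theta)\gamma$ gives
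\begin{equation}\label{eq:jensen}
\sm(Q)-\sm(P)=-\frac1\eta\log\E_\gamma[w(\theta)\e^{-\eta\Delta}]
\le\E_\gamma[w(\theta)\Delta]
=\E_\gamma\Delta+\Cov_\gamma(w(\theta),\Delta).
\end{equation}
Now take $\gamma$ optimal for $W_2$, and write $\varepsilon=W_2(P,\delta_{\theta^\star})$ and $\alpha=W_2(P,Q)$.

By the mean value theorem, $\Delta=\langle\nabla\ell(z),\theta'-\theta\rangle$ for some $z$ between $\theta$ and $\theta'$. Here $\|\nabla\ell(z)-\nabla\ell(\theta^\star)\|\le H(\|\theta-\theta^\star\|+\|\theta'-\theta\|)$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:mean}
\E_\gamma\Delta\le\langle\nabla\ell(\theta^\star),b_Q-b_P\rangle+H(\varepsilon\alpha+\alpha^2).
\end{equation}

On the convex set $\Theta$, the loss $\ell$ is $G$-Lipschitz. The weight $w$ is $\eta G\e^{\eta D}$-Lipschitz, because $\nabla w=-\eta w\nabla\ell$. A standard deviation is at most the $L^2$ distance to any constant, so
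\begin{equation}\label{eq:cov}
\Cov_\gamma(w(\theta),\Delta)
\le\|w(\theta)-w(\theta^\star)\|_{L^2(\gamma)}\,\|\Delta\|_{L^2(\gamma)}
\le\eta G\e^{\eta D}\varepsilon\cdot G\alpha .
\end{equation}

Inserting \eqref{eq:mean} and \eqref{eq:cov} into \eqref{eq:jensen} proves \eqref{eq:pathwise}. Taking conditional expectations in \eqref{eq:pathwise} and using \eqref{eq:moments} proves the second assertion.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:partial}}

\begin{proof}
Put $\bar L_t=\sum_{s\le t}\bar\ell_s$ and $Z_t=\int\e^{-\eta\bar L_t}\dd\mu_0$. The hypotheses make $\bar L_t$ bounded below and $\mu_0$-a.e.\ finite, so $0<Z_t<\infty$. Jensen's inequality in $v$ gives
\[
\int\e^{-\eta\ell_t}\,\dd Q_{t-1}\ge\int\e^{-\eta\bar\ell_t}\,\dd\mu_{t-1}=\frac{Z_t}{Z_{t-1}} .
\]
We may assume $\KL(\rho\|\mu_0)<\infty$. Then
$Z_T\ge\int\exp\{-\eta\bar L_T-\log(\dd\rho/\dd\mu_0)\}\,\dd\rho$.
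Telescoping, followed by Jensen's inequality in $u$, yields
\[
\sum_{t=1}^T\sm_t(Q_{t-1})\le-\frac1\eta\log Z_T
\le\sum_{t=1}^T\int\ell_t\,\dd(\rho\otimes\nu)+\frac1\eta\KL(\rho\|\mu_0).
\]
Subtract $\sum_t\ell_t(\theta^\star)$ and take expectations. The lower bounds $-\Xi_t$ allow us to exchange the integrals by Tonelli's theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:langevin}}

\begin{proof}[Proof of Theorem~\ref{thm:langevin}]
With $r=\sup_\Theta\|\theta\|$, the bounds \eqref{eq:envelopes} hold with the constants $H=L_\phi K_x^2+\lambda$, $G=B_1K_x+\lambda r$ and $D=2rG$. Couple $\Pi_t$ and $Q_t$ so that the two points differ with probability $\TV(Q_t,\Pi_t)$. This gives $W_2^2(Q_t,\Pi_t)\le4r^2\TV(Q_t,\Pi_t)\lesssim t^{-1}$. Inequality \eqref{eq:jensen} holds for every coupling, so also
\[
\sm_{t+1}(Q_t)-\sm_{t+1}(\Pi_t)\le D\e^{\eta D}\,\TV(Q_t,\Pi_t)\lesssim t^{-1}.
\]
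Hence $\fR_T(Q_\bullet)-\fR_T(\Pi_\bullet)\lesssim1+\log T$.

Let $S=\{\theta\in\Theta:\|\theta-\theta^\star\|\le T^{-1/2}\}$. Then $\Pi_0(S)\gtrsim T^{-d/2}$. Smoothness and stationarity give $\E[\ell_t(\theta)-\ell_t(\theta^\star)]\le H/(2T)$ for $\theta\in S$. Proposition~\ref{prop:partial}, with trivial $v$ and $\rho=\Pi_0(\cdot\mid S)$, now gives
\[
\fR_T(\Pi_\bullet)\le H/2-\eta^{-1}\log\Pi_0(S)\lesssim1+\log T.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:sequence}}

\subsection{A supporting lemma}

The following calculation serves both nonparametric models.

\begin{lemma}[Product priors]\label{lem:product}
Let $I$ be $[-B,B]$ or $\R$. Take $\Theta=I^{\bN}$, $\eta=1$ and $\Pi_0=\bigotimes_j\Pi_{0,j}$, with coordinate densities $\pi_j$. Assume the integrability conditions of Proposition~\ref{prop:partial}. Let $a\ge0$, $b>0$ and $\zeta=a+2b+1$, and suppose that:
\begin{enumerate}
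\item[(i)] $\sum_jj^{2b}(\theta_j^\star)^2\le R^2$;
\item[(ii)] $c\sqrt{\kappa_j}\,\e^{-C\kappa_jx^2}\le\pi_j(x)\le C\sqrt{\kappa_j}\,\e^{-c\kappa_jx^2}$ on $I$, where $c,C>0$ and $\kappa_j\asymp j^{1+2b}$;
\item[(iii)] $\E[\ell_t(\theta)-\ell_t(\theta^\star)]\lesssim\sum_jj^{-a}(\theta_j-\theta_j^\star)^2$ for $\Pi_0$-a.e.\ $\theta$.
\end{enumerate}
Then the sequence \eqref{eq:partial} with $u=(\theta_1,\dots,\theta_m)$ has $\fR_T(Q_\bullet)\lesssim T^{1/\zeta}+Tm^{1-\zeta}$.
\end{lemma}

\begin{proof}
Put $k=\min(m,\lceil T^{1/\zeta}\rceil)$. Let $h=B$ if $I$ is bounded and $h=1$ otherwise. For $j\le k$, set $h_j=h(j^ak^{-\zeta})^{1/2}\le h$, so that $\kappa_jh_j^2\asymp(j/k)^\zeta$. Let $\rho_j$ be uniform on a subinterval of $I$ that has length $h_j$ and contains $\theta_j^\star$. For $j>k$, let $\rho_j=\Pi_{0,j}$. We use \eqref{eq:partial-bound} with $\rho=\bigotimes_{j\le m}\rho_j$, for which $\rho\otimes\nu=\bigotimes_j\rho_j\ll\Pi_0$.

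For $j\le k$, the lower bound in (ii) gives
\[
\KL(\rho_j\|\Pi_{0,j})
\le-\log(ch_j\sqrt{\kappa_j})+2C\kappa_j\{(\theta_j^\star)^2+h_j^2\}
\lesssim1+\log(k/j)+kj^{2b}(\theta_j^\star)^2 .
\]
Since $\sum_{j\le k}\log(k/j)=\log(k^k/k!)\le k$, condition (i) yields $\KL(\rho\|\mu_0)\lesssim k$.

The upper bound in (ii) gives $\int x^2\pi_j(x)\,\dd x\lesssim\kappa_j^{-1}$. Using (i) and $\zeta>1$, we get
\[
\sum_jj^{-a}\int(x-\theta_j^\star)^2\rho_j(\dd x)
\lesssim\sum_{j\le k}j^{-a}h_j^2+\sum_{j>k}j^{-\zeta}+k^{-a-2b}R^2
\lesssim k^{1-\zeta}.
\]
By (iii) and \eqref{eq:partial-bound}, $\fR_T(Q_\bullet)\lesssim k+Tk^{1-\zeta}\lesssim T^{1/\zeta}+Tm^{1-\zeta}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sequence}}

\begin{proof}
Take $u=(\theta_1,\dots,\theta_m)$. The averaged loss $\bar\ell_t$ equals $\ell_t$ if $X_t\le m$ and is constant in $u$ otherwise. Thus \eqref{eq:partial} produces $Q_t^{(m)}$.

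Given $X_t=j$, the response has mean $A'(\theta_j^\star)$ and variance at most $\overline I$, so $\E|Y_t|<\infty$. The bound
$|\ell_t(\theta)-\ell_t(\theta^\star)|\le2B(|Y_t|+\sup_{[-B,B]}|A'|)$
therefore gives the integrability conditions.

We apply Lemma~\ref{lem:product} with $a=\fa$ and $b=\fs$. Condition (i) is assumed. On $[-B,B]$,
\[
\underline I(x-z)^2/2\le D_A(x,z)\le\overline I(x-z)^2/2 .
\]
As $\kappa_j\ge1$, this gives $\int_{-B}^B\e^{-\kappa_jD_A(x,0)}\dd x\asymp\kappa_j^{-1/2}$, and hence (ii). It also gives (iii), because
$\E[\ell_t(\theta)-\ell_t(\theta^\star)]=\sum_jp_jD_A(\theta_j,\theta_j^\star)$.
\end{proof}

\section{Proofs for Section~\ref{sec:gp}}

\begin{proof}[Proof of Theorem~\ref{thm:gp}]
The function $r(x)=\sum_{j>J}\lambda_j\psi_j(x)^2$ has integral $\sum_{j>J}\lambda_j<\infty$, so it is finite $\bP_X$-a.e. The Gaussian series $f_\theta(x)$ therefore converges $\Pi_0\otimes\bP_X$-a.e., and agrees a.e.\ with its $L^2(\bP_X)$ sum. We set it to zero where it diverges, except that $f_{\theta^\star}$ means $f^\star$.

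Take $u=(\theta_1,\dots,\theta_J)$. Under $\nu$, the tail of the series at $x$ has mean zero and variance $r(x)$. Thus
\[
\bar\ell_t(u)=\frac{\{Y_t-\psi(X_t)^\top u\}^2+r(X_t)}{2\sigma^2}.
\]
In particular, $\ell_t$ is a.s.\ $\Pi_0$-integrable. Since $r(X_t)$ does not involve $u$, completing the square shows that $\mu_t$ is the normal law in \eqref{eq:gp-posterior}. So \eqref{eq:partial} produces $Q_t^{(J)}$.

Next,
\[
\ell_t(f_\theta)-\ell_t(f^\star)
=\frac{\{\xi_t+f^\star(X_t)-f_\theta(X_t)\}^2-\xi_t^2}{2\sigma^2}
\ge-\frac{\xi_t^2}{2\sigma^2},
\]
which is an integrable lower bound. By independence of $\xi_t$ and $X_t$ and Parseval's identity, the left side has expectation $\sum_j(\theta_j-\theta_j^\star)^2/(2\sigma^2)$ for $\Pi_0$-a.e.\ $\theta$. Lemma~\ref{lem:product} applies with $I=\R$, $m=J$, $a=0$, $b=\fs/d$ and $\kappa_j=1/\lambda_j$. Here $\zeta=1+2\fs/d$, which gives the stated bound.
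\end{proof}

\begin{thebibliography}{99}

\bibitem[Barron(1998)]{barron1998}
A.~R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, 1998.

\bibitem[Brosse et~al.(2017)]{brosse2017}
N.~Brosse, A.~Durmus, \'E.~Moulines and M.~Pereyra. Sampling from a log-concave distribution with compact support with proximal Langevin Monte Carlo. In \emph{Conference on Learning Theory}, 2017.

\bibitem[Bui et~al.(2017)]{bui2017}
T.~D. Bui, C.~V. Nguyen and R.~E. Turner. Streaming sparse Gaussian process approximations. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem[Di~Gennaro et~al.(2026)]{digennaro2026}
F.~Di~Gennaro, S.~Chakraborty and N.~Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.

\bibitem[Feynman(1972)]{feynman1972}
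R.~P. Feynman. \emph{Statistical Mechanics: A Set of Lectures}. Benjamin, 1972.

\bibitem[Foster et~al.(2018)]{foster2018}
D.~J. Foster, S.~Kale, H.~Luo, M.~Mohri and K.~Sridharan. Logistic regression: the importance of being improper. In \emph{Conference on Learning Theory}, 2018.

\bibitem[Jun and Ohn(2026)]{jun2026}
J.~Jun and I.~Ohn. Adaptive Bayesian online learning via expert aggregation. arXiv:2607.20239, 2026.

\bibitem[Kakade and Ng(2004)]{kakade2004}
S.~M. Kakade and A.~Y. Ng. Online bounds for Bayesian algorithms. In \emph{Advances in Neural Information Processing Systems 17}, 2004.

\bibitem[Kakade et~al.(2005)]{kakade2005}
S.~M. Kakade, M.~W. Seeger and D.~P. Foster. Worst-case bounds for Gaussian process models. In \emph{Advances in Neural Information Processing Systems 18}, 2005.

\bibitem[Nieman et~al.(2023)]{nieman2023}
D.~Nieman, B.~Szab\'o and H.~van Zanten. Uncertainty quantification for sparse spectral variational approximations in Gaussian process regression. \emph{Electronic Journal of Statistics}, 17:2250--2288, 2023.

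\bibitem[Ohn(2026)]{ohn2026}
I.~Ohn. Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706, 2026.

\bibitem[Sch\"urch et~al.(2020)]{schurch2020}
M.~Sch\"urch, D.~Azzimonti, A.~Benavoli and M.~Zaffalon. Recursive estimation for sparse Gaussian process regression. \emph{Automatica}, 120, 2020. arXiv:1905.11711.

\bibitem[Seeger et~al.(2008)]{seeger2008}
M.~W. Seeger, S.~M. Kakade and D.~P. Foster. Information consistency of nonparametric Gaussian process methods. \emph{IEEE Transactions on Information Theory}, 54, 2008.

\bibitem[Titsias(2009)]{titsias2009}
M.~K. Titsias. Variational learning of inducing variables in sparse Gaussian processes. In \emph{Artificial Intelligence and Statistics}, 2009.

\bibitem[Vovk(1990)]{vovk1990}
V.~G. Vovk. Aggregating strategies. In \emph{Workshop on Computational Learning Theory}, 1990.

\end{thebibliography}

\end{document}
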